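# Service Caching as a Substitute for Price Differentiation in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge server can control congestion by pricing its service programs differently, or by declining to cache some of them. We determine how far the second control can replace the first. We use the two-stage game of Yan, Bi, Duan and Zhang, in which offloaded tasks share the CPU equally, only cached programs are served, and valuations per CPU cycle follow a common regular distribution, here with finite mean. Suppose that the workloads differ by a factor of at most $\kappa$, and that the base station (BS) chooses its cache but may post only $K$ distinct per-cycle prices. We prove that the worst-case ratio of the fully differentiated profit to the $K$-price profit is $\log_{K+1}\log_2\kappa$, up to an absolute additive constant. If programs are free to acquire, the ratio is instead $\Theta\big(1+\frac{\log(K+1)}{K}\log\log\kappa\big)$. Under a monotone hazard rate, one price earns a constant fraction of the optimum. For free programs and uniform valuations whose range includes negative values, the worst-case ratio for one price is exactly $4/3$ over all workloads, whereas it is $\kappa$ if every program must be served.

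**Index Terms**—Mobile edge computing, service caching, price differentiation, congestion, worst-case analysis.

## I. Introduction

In mobile edge computing (MEC), a wireless device (WD) can offload a task only if the BS has cached the program that runs it. Yan, Bi, Duan and Zhang [1] modeled this market as a two-stage game. The BS selects programs and per-cycle prices, and privately informed WDs then decide whether to offload. They studied uniform and differentiated prices, and saw in a three-program simulation that the uniform price retains most of the profit.

The reason to differentiate prices in this game is unusual. The users of all programs have the same distribution of value per cycle. However, a task pays in proportion to its workload, while it slows the other tasks by an amount that does not depend on that workload. The BS therefore wants to discourage light tasks. It can raise their price, or it can evict their program even when storage is plentiful. This leads to our first question: *how much of the value of price differentiation can the BS recover through its caching decision alone?*

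A BS may also keep a short price list, and it may have to pay for each program that it caches. Our second question is thus: *how fast does the loss fall with the number of prices, and do acquisition costs change the answer?*

Let $\kappa$ bound the ratio of the largest workload to the smallest. For regular valuations with finite mean, our contributions are the following.

- *A tight law for every number of prices:* With $K$ prices, the worst-case loss factor lies between $\log_{K+1}\log_2\kappa-15$ and $\lceil\log_{K+1}\log_2\kappa\rceil+5$. The upper bound is constructive and allows arbitrary popularities, program sizes and acquisition costs.
- *A different law for free programs:* Without acquisition costs, the factor is $\Theta\big(1+\frac{\log(K+1)}{K}\log\log\kappa\big)$. Costs thus leave the order of the one-price loss unchanged, but make further prices much less effective.
- *Constant guarantees for common distributions:* One price loses a factor of at most $45$ under a monotone hazard rate. For the uniform valuations of [1] and free programs, the exact factor is $4/3$, and it rises to $\kappa$ if eviction is forbidden.

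Section II describes the model and Section III reformulates the BS' problem. Sections IV and V treat general and zero acquisition costs. Section VI covers special distributions, and Section VII concludes.

### A. Related Work

Uniform and differentiated MEC prices were optimized without caching in [2] and with caching in [1]. The work [3] extends the caching game to two time scales. These papers design pricing algorithms. We know of no earlier worst-case comparison of the pricing schemes in the game of [1].

For separate markets, Malueg and Snyder [4] bound the gain from discrimination by the number of markets, and this is tight. Bergemann, Castro and Weintraub [5] obtain a factor of $2$ when profits are concave in price on a common support, and show that regularity alone gives no constant. Flat or coarse tariffs in communication networks are studied in [6], [7].

Two works are closest to ours. Kash, Key and Suksompong [8] also consider jobs of different lengths with a common distribution of value per unit of work. Their server runs one job at a time, and one price loses a factor of at most $2$. We show that no constant is possible for the shared CPU of [1], even with eviction. Jin and Li [9] allow $K$ prices and the exclusion of buyers. For a fixed inventory, they obtain a factor $1+\Theta(1/K)$ in a large-market, large-stock limit. They offset the cost of pooling buyers by excluding others, and our upper bounds share this principle. Their model has neither delay externalities nor fixed costs.

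Our profit function contains the product of a task count and a total workload. Li and Ma [10] bound the price of anarchy of assignment games with such a cost in terms of the workload ratio, but do not study profit. We use the standard revenue curve of [11], [12]. Repeated squaring is familiar from the $\log\log$ regret bound of Kleinberg and Leighton [13] for a different pricing problem.

## II. System Model

### A. Service Caching and Task Offloading

We follow [1]. There are $M\ge2$ WDs and a set $\mathcal N=\{1,\dots,N\}$ of programs. Program $j$ has workload $L_j>0$, size $c_j\ge0$ and acquisition cost $r_j\ge0$. The BS caches a set $S$ with $\sum_{j\in S}c_j\le C$ and charges $\pi_j$ per cycle for $j\in S$. Its CPU frequency $f^c$ is split equally among the offloaded tasks.

Each WD needs program $j$ with probability $q_j>0$. Its valuation $\theta$ is its local execution time minus its upload time, divided by its workload. All types and valuations are independent, and the valuations have CDF $F$.

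***Assumption 1 (regular distribution):*** $F$ has a finite mean and is supported on an interval. In the interior of that interval, its density $f$ is continuous and positive, and $\theta-\frac{1-F(\theta)}{f(\theta)}$ is nondecreasing.

At the Bayesian equilibrium of [1, Theorem 1], a WD of type $j\in S$ offloads if and only if $\theta\ge\pi_j+\delta$. Here $\delta$ is the unique solution of

$$
\delta=\frac{1+(M-1)\sum_{j\in S}q_jz_j}{f^c},\qquad z_j=1-F(\pi_j+\delta). \tag{1}
$$

The BS' expected profit is $\sum_{j\in S}(Mq_jL_jz_j\pi_j-r_j)$.

Users of uncached programs compute locally and cause no congestion, as in Sections II and VI of [1]. Problem (P2) of [1] instead evaluates $\delta$ as if these users could offload too. Our results use (1), and Proposition 6.2 shows that the distinction matters.

### B. Performance Measure

Let $U_K$ be the maximum profit over all caching and pricing decisions with at most $K$ distinct prices. The fully differentiated optimum is $U^*=U_N$. Define

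$$
\Gamma_K(\kappa)=\sup\frac{U^*}{U_K},
$$

where the supremum is over instances satisfying Assumption 1, $U^*>0$ and $\max_jL_j/\min_jL_j\le\kappa$. Let $\Gamma_K^0(\kappa)$ be the same supremum restricted to instances with all $r_j=0$.

## III. Reformulation of the BS' Problem

We call the offloading probability $z_j$ the *level* of program $j$. Put

$$
v(z)=F^{-1}(1-z)-\frac1{f^c},\quad R(z)=zv(z),\quad \alpha_j=\frac{(M-1)q_j}{f^c},\quad w_j=Mq_jL_j .
$$

The ratio $w_j/\alpha_j$ is proportional to $L_j$. At $\theta=F^{-1}(1-z)$ we have $R'(z)=\theta-\frac{1-F(\theta)}{f(\theta)}-\frac1{f^c}$, so $R$ is concave. The finite mean gives $R(0)=R(0^+)=0$. Hence $R(tz)\ge tR(z)$ for $0<t\le1$. We allow $R(1)=-\infty$.

A set used as a subscript denotes a sum, as in $w_G=\sum_{j\in G}w_j$. For a decision $(S,z)$, define

$$
m_j=w_jR(z_j)-r_j,\qquad X_j=\alpha_jz_j,\qquad Y_j=w_jz_j .
$$

We call $m_j$ the *margin* of $j$ and $X=X_S$ the *load*. The expected number of cycles sold is $Y=Y_S$.

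***Lemma 3.1:*** $U_K$ is the maximum of

$$
\Pi(S,z)=m_S-XY \tag{2}
$$

over feasible $S$ and $z\in(0,1]^S$ with at most $K$ distinct levels.

*Proof:* Given levels with finite $v(z_j)$, the prices $\pi_j=v(z_j)-X$ satisfy (1) with $\delta=1/f^c+X$ and earn (2). Equal levels receive equal prices.

Conversely, equal prices induce equal levels, and $\pi_j\le v(z_j)-X$ whenever $z_j>0$. Programs of level zero can be evicted without loss. The maximum exists because (2) is upper semicontinuous and the admissible levels in $[0,1]^S$ form a compact set. ∎

***Lemma 3.2:*** If $(S,z)$ attains $U_K$ for some $K$, then for all $G\subseteq S$ and $j\in S$,

$$
m_G\ge XY-X_{S\setminus G}Y_{S\setminus G},\qquad m_j\ge X_jY,\qquad v(z_j)\ge X .
$$

*Proof:* Evicting $G$ while keeping the other levels is feasible and cannot increase (2). This is the first inequality. For $G=\{j\}$, its right side is at least $\max\{X_jY,XY_j\}$. Finally, $m_j\le Y_jv(z_j)$. ∎

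The next lemma lets us describe examples directly in the form (2).

***Lemma 3.3:*** Let $\alpha_j,w_j>0$ and $r_j\ge0$. Let $R:[0,1]\to\mathbb R$ be continuous and concave with $R(0)=0$. For every $M\ge2$, there are instances satisfying Assumption 1, with these $\alpha_j,w_j,r_j$, whose values $U_K$ converge to those defined by (2).

*Proof:* Take $q_j=\alpha_j/\alpha_{\mathcal N}$, $f^c=(M-1)/\alpha_{\mathcal N}$ and $L_j=w_j/(Mq_j)$. Let $R_n$ be the $n$-th Bernstein polynomial of $R$ plus $z(1-z)/n$. Then $R_n(0)=0$, $R_n''<0$, and $R_n\to R$ uniformly.

The polynomial $v_n(z)=R_n(z)/z=\int_0^1R_n'(tz)\,dt$ has negative derivative on $[0,1]$. So for $Z$ uniform on $[0,1]$, the valuation $1/f^c+v_n(Z)$ satisfies Assumption 1 and has revenue curve $R_n$. Uniform convergence of (2) gives convergence of its maxima. ∎

## IV. Limited Pricing with General Acquisition Costs

***Theorem 1 (general costs):*** For all integers $K\ge1$ and all $\kappa\ge2$,

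$$
\log_{K+1}\log_2\kappa-15\;\le\;\Gamma_K(\kappa)\;\le\;\lceil\log_{K+1}\log_2\kappa\rceil+5 .
$$

The lower bound holds for every fixed $M\ge2$, even if all programs fit in the cache.

For the upper bound, we split any differentiated decision into a few $K$-price decisions whose profits add up to at least the original profit.

### A. Pooling Programs at a Common Price

Fix a decision $(S,z)$ of positive profit, and let

$$
\xi_j=X_j/X,\qquad \eta_j=Y_j/Y,\qquad \ell_j=\eta_j/\xi_j .
$$

Then $\xi_S=\eta_S=1$, and the *relative workload* $\ell_j$ is proportional to $L_j$. Some $\ell_j$ is at least $1$, so every $\ell_j$ is at least $1/\kappa$. For nonempty $G\subseteq S$, write $\lambda(G)=\min_{j\in G}\ell_j$. Since $\alpha_j/w_j=X/(Y\ell_j)$,

$$
\alpha_G\le\frac{X\,w_G}{Y\lambda(G)} . \tag{3}
$$

A *batch* is a set $B\subseteq S$ partitioned into at most $K$ *cells*. To *pool* $B$, the BS caches only $B$ and gives every program in a cell $G$ the level $Y_G/w_G$. This is a feasible $K$-price decision. Denote its profit by $\Pi(B)$. Empty cells are ignored, and an empty batch earns zero.

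Pooling preserves $Y_G$. By Jensen's inequality it does not reduce the total margin of $G$. By (3), the new load of $G$ is at most $X\eta_G/\lambda(G)$. Hence

$$
\Pi(B)\ge m_B-XY\chi(B),\qquad \chi(B)=\eta_B\sum_{\text{cells }G}\frac{\eta_G}{\lambda(G)} . \tag{4}
$$

Call $B$ *balanced* if $\chi(B)\le(\xi_B+\eta_B)/2$.

***Lemma 4.1:*** Suppose that $\ell_j\le b$ for all $j\in B$, and that the workloads within each cell differ by a factor of at most $(1+1/b)/2$. Then $B$ is balanced.

*Proof:* Each cell has $\eta_G/\lambda(G)\le\frac12(1+1/b)\xi_G$. Thus $\chi(B)\le\frac12(\xi_B\eta_B+\xi_B\eta_B/b)$. Now use $\xi_B\le1$ in the first term and $\eta_B\le b\xi_B\le b$ in the second. ∎

### B. A Decomposition without Profit Loss

***Proposition 4.1:*** The set $S$ can be partitioned into at most $\lceil\log_{K+1}\log_2\kappa\rceil+5$ balanced batches. These satisfy $\sum_B\Pi(B)\ge\Pi(S,z)$.

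*Proof:* We first cover the programs with $\ell_j>1/4$ by five batches of one cell each.

Number the programs with $\ell_j>5/9$ as $1,\dots,n$, in nondecreasing order of $\ell_j$. Let $k$ be the smallest index with $\sum_{j=k+1}^n\eta_j\le\ell_k/2$. It exists because $k=n$ qualifies.

- The batch $B_1=\{k+1,\dots,n\}$ has $\chi(B_1)\le\eta_{B_1}^2/\ell_k\le\eta_{B_1}/2$.
- The batch $B_2=\{k\}$ has $\chi(B_2)=\xi_k\eta_k\le(\xi_k+\eta_k)/2$.
- Let $B_3=\{1,\dots,k-1\}$. If it is nonempty, put $b=\ell_{k-1}$. Minimality of $k$ gives $\eta_{B_3}<1-b/2$. Therefore
$$
\chi(B_3)\le\tfrac95\big(1-\tfrac b2\big)\eta_{B_3}\le\tfrac12\big(1+\tfrac1b\big)\eta_{B_3}\le\tfrac12(\eta_{B_3}+\xi_{B_3}).
$$
The middle inequality is $9b^2-13b+5\ge0$, which holds because the discriminant is negative.
- The batches $B_4=\{j:\frac25<\ell_j\le\frac59\}$ and $B_5=\{j:\frac14<\ell_j\le\frac25\}$ are balanced by Lemma 4.1, since $\frac{25}{18}\le\frac75$ and $\frac85\le\frac74$.

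For the remaining programs, put $t_i=2^{-(K+1)^i}$ for $i\ge0$. Form the batch $A_i=\{j:t_{i+1}<2\ell_j\le t_i\}$ with cells

$$
\{j:t_i^{h+1}<2\ell_j\le t_i^{h}\},\qquad h=1,\dots,K .
$$

Lemma 4.1 applies with $b=t_i/2$, because the workload ratio in each cell is at most $1/t_i$. A nonempty $A_i$ requires $t_i\ge2/\kappa$, and hence $i<\log_{K+1}\log_2\kappa$. This gives the stated number of batches.

Summing (4) over the batches yields

$$
\sum_B\Pi(B)\ge m_S-XY\,\frac{\xi_S+\eta_S}2=\Pi(S,z).\qquad ∎
$$

**Algorithm 1: Conversion of a Differentiated Decision to $K$ Prices**

1. Compute $\xi_j,\eta_j,\ell_j$ from the given decision.
2. Form the batches of Proposition 4.1 and pool each one separately.
3. Cache the batch with the largest profit, and post the prices given by Lemma 3.1.

*Proof of Theorem 1:* Apply Proposition 4.1 to a decision attaining $U^*$. Each batch earns at most $U_K$, which gives the upper bound. The lower bound is proved in Appendix A. ∎

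We make three observations.

- The base $K+1$ has a simple origin. Programs of relative workload below $t$ buy at most a share $t$ of the cycles. Served alone, they can tolerate a load about $1/t$ times larger. Each price can then span a workload ratio of about $1/t$, so $K$ prices reach from $t$ down to $t^{K+1}$.
- Algorithm 1 does not need an optimal input. Its guarantee is relative to whichever profitable decision it is given.
- For an integer $\rho\ge6$, guaranteeing $U^*/\rho$ is possible if $K+1\ge(\log_2\kappa)^{1/(\rho-5)}$. It is impossible unless $K+1\ge(\log_2\kappa)^{1/(\rho+15)}$.

## V. Limited Pricing with Free Programs

In Appendix A, a program served too far below its intended level fails to recover its acquisition cost. A free program remains profitable at lower levels, which makes additional prices more useful.

***Theorem 2 (zero costs):*** For all integers $K\ge1$ and all $\kappa\ge4$,

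$$
\Gamma_K^0(\kappa)=\Theta\Big(1+\frac{\ln(K+1)}{K}\,\ln\ln\kappa\Big),
$$

with absolute implied constants. The lower bound holds even if all programs fit in the cache.

*Proof:* The lower bound is proved in Appendix B. For the upper bound, let $(S,z)$ attain $U^*$ and put $V=m_S\ge U^*$. All margins are positive by Lemma 3.2.

Multiplying every level by $t<1$ earns at least $tV-t^2XY$, which cannot exceed $V-XY$. Letting $t\uparrow1$ gives $XY\le V/2$.

*Step 1: a one-price bound.* Take a nonempty $G\subseteq S$ and a level $\zeta$ with $v(\zeta)>0$. By (3), serving $G$ alone at level $t\zeta$ earns at least

$$
t\,w_GR(\zeta)-t^2\,\frac{(w_G\zeta)^2X}{Y\lambda(G)} .
$$

For $a,b>0$ we have $\max_{0<t\le1}(ta-t^2b)\ge\min\{a/2,\,a^2/(4b)\}$. With $XY\le V/2$, this gives

$$
2U_1\ge\min\Big\{w_GR(\zeta),\ \frac{\lambda(G)\,(Yv(\zeta))^2}{V}\Big\}. \tag{5}
$$

*Step 2: heavy programs.* Let $H=\{j:\ell_j>1/16\}$. If $m_H\ge V/4$, take $G=H$ and $\zeta=Y_H/w_H$. Then $Yv(\zeta)\ge w_HR(\zeta)\ge V/4$, and (5) gives $U^*\le512U_1$. So assume that $m_H<V/4$.

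*Step 3: light programs.* Discard $H$ and all programs with $m_j<V\xi_j/2$. The remaining margins sum to at least $V/4$, and each remaining program satisfies

$$
Yv(z_j)=m_j/\eta_j\ge V/(2\ell_j).
$$

Divide the remaining programs into blocks

$$
\{j:2^{-2^{i+1}}<8\ell_j\le2^{-2^i}\},\qquad i\ge0 .
$$

At most $n=\lceil\log_2\log_2\kappa\rceil$ blocks are nonempty. For $j$ in a block $G$ we have $\lambda(G)>8\ell_j^2$. With $\zeta=z_j$, the second entry in (5) therefore exceeds $2V\ge2U_1$. Hence

$$
w_GR(z_j)\le2U_1\qquad\text{for all }j\in G .
$$

*Step 4: using $K$ prices.* Split each block $G$ into pieces

$$
\{j\in G:2^{-h}U_1<w_GR(z_j)\le2^{1-h}U_1\},\qquad h\ge0 .
$$

Let $I=\lceil\log_2(K+1)\rceil$. In each block, the pieces with $h\ge I$ have total margin at most $2^{1-I}U_1\le2U_1/K$. Across all blocks there are at most $nI$ other pieces.

Take any collection of at most $K$ pieces, and serve each at half of its smallest level $\zeta$. The load is at most $X/2$. Since $v(\zeta)\ge X$ by Lemma 3.2, the price of the piece is at least $v(\zeta)/2$. Each of its programs thus earns at least $w_jR(\zeta)/4\ge m_j/8$. So any $K$ pieces have total margin at most $8U_K$, and

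$$
V/4\le8U_K\lceil nI/K\rceil+2nU_1/K .
$$

Together with Step 2, this proves $U^*/U_K\le\max\{512,\ 32+40nI/K\}$. ∎

As $\kappa$ grows, free programs need $\Theta(\log\log\kappa\cdot\log\log\log\kappa)$ prices to guarantee a sufficiently small fixed fraction of $U^*$. With acquisition costs, any fixed fraction needs at least a positive power of $\log\kappa$.

## VI. Uniform Pricing under Special Distributions

### A. Monotone Hazard Rate

***Proposition 6.1:*** Suppose that Assumption 1 holds and $f/(1-F)$ is nondecreasing. Then $U^*\le45U_1$ for all workloads and acquisition costs.

*Proof:* See Appendix C. ∎

This covers the uniform, normal and exponential distributions.

### B. Uniform Distribution

***Proposition 6.2:*** Let all $r_j=0$. Let $\theta$ be uniform on $[\underline\theta,\bar\theta]$ with $\underline\theta<0$ and $\bar\theta>1/f^c$, as in [1].

1. Over all $M$ and all sets of programs, the supremum of $U^*/U_1$ is $4/3$.
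2. Suppose that all programs fit in the cache. Let $U^{\rm all}$ be the best profit when all of them must be offered at one price. Over instances with workload ratio at most $\kappa$, the supremum of $U^*/U^{\rm all}$ is $\kappa$.

*Proof:* Here $v(z)=\bar v-\Delta z$, where $\bar v=\bar\theta-1/f^c$ and $\Delta=\bar\theta-\underline\theta>\bar v$. The best common level for a set $G$ is $\bar v/(2(\Delta+\alpha_G))<1$, and it earns

$$
\frac{\bar v^2\,w_G}{4(\Delta+\alpha_G)} . \tag{6}
$$

Let $(S,z)$ attain $U^*$.

1) Put $\rho_j=z_j(\bar v-X-\Delta z_j)$, which is nonnegative by Lemma 3.2. Then $U^*=\sum_jw_j\rho_j$. Let $G(y)=\{j:\rho_j>y\}$. Since (6) is at most $U_1$ for every $G(y)$,

$$
\begin{aligned}
U^*=\int_0^{\max_j\rho_j}w_{G(y)}\,dy
&\le\frac{4U_1}{\bar v^2}\Big(\Delta\max_j\rho_j+\sum_j\alpha_j\rho_j\Big)\\
&\le\frac{4U_1}{\bar v^2}\Big(\frac{(\bar v-X)^2}4+X(\bar v-X)\Big)\le\frac43U_1 .
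\end{aligned}
$$

For tightness, take two programs with $w_1=\Delta$ and $w_2=\alpha_2$. Let $M\to\infty$ with $\alpha_1\to0$ and $\alpha_2\to\infty$. By (6), $U_1\le\bar v^2/4$. The levels $z_1=\bar v/(3\Delta)$ and $z_2=\bar v/(3\alpha_2)$ earn $\bar v^2/3$ in the limit.

2) Let $\zeta=Y/w_{\mathcal N}$. Jensen's inequality, with level zero outside $S$, gives $w_{\mathcal N}R(\zeta)\ge m_S$. Also $\alpha_{\mathcal N}\zeta\le\kappa X$, because the ratios $\alpha_j/w_j$ differ by a factor of at most $\kappa$. The common level $\zeta/\kappa$ thus earns at least $(m_S-XY)/\kappa=U^*/\kappa$.

For tightness, take two programs with $w_1=\kappa\alpha_1$ and $w_2=\alpha_2$. Let $\alpha_1\to\infty$ and $\alpha_2/\alpha_1\to\infty$. By (6), program 1 alone earns $\kappa\bar v^2/4$ in the limit, while $U^{\rm all}\to\bar v^2/4$. ∎

In the setting of part 2, $U^{\rm all}$ is the value of Problem (P2) of [1]. So a uniform price can be far from optimal even for uniform valuations. Once the BS may evict programs and accounts for the congestion this removes, one price secures $75\%$ of the optimum in that setting.

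## VII. Conclusions

We have measured how well service caching replaces price differentiation in the game of [1]. For regular valuations with finite mean, $K$ prices lose a worst-case factor of $\log_{K+1}\log_2\kappa$, up to an additive constant. For free programs, the dependence on $K$ improves to $\log(K+1)/K$. The lower bounds use very large workload ratios, so they establish growth rates and do not describe typical losses. The constants in Theorems 1 and 2 and in Proposition 6.1 have not been optimized.

## Appendix A: Proof of the Lower Bound in Theorem 1

We may assume that $\log_{K+1}\log_2\kappa>15$. By Lemma 3.3, it suffices to give data for (2). All programs fit in the cache.

*Construction.* Put $N=\lfloor(\log_2\kappa)^{1/3}\rfloor-1$ and $s=25K$. For $1\le j\le N+1$, let

$$
p_j=\frac1{j+s},\qquad \zeta_j=2^{-j^3},\qquad d_j=2^{j^2}.
$$

Let $R$ be piecewise linear through $(0,0)$ and the points $(\zeta_j,D-d_j)$, and constant on $[\zeta_1,1]$. The slopes $(d_{j+1}-d_j)/(\zeta_j-\zeta_{j+1})$ are positive and increase with $j$. So $R$ is concave and nondecreasing for a sufficiently large $D$. For $j\le N$, set

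$$
w_j=p_j/d_{j+1},\qquad \alpha_j=2^{j^3-j},\qquad r_j=w_jR(\zeta_{j+1}).
$$

Then $w_j/\alpha_j=p_j2^{-(j^3+j^2+j+1)}$. The workload ratio is therefore at most $N2^{N^3+N^2+N}\le2^{(N+1)^3}\le\kappa$.

The margin of program $j$ is at most $p_j$ at every level. It is nonpositive at levels up to $\zeta_{j+1}$, and equals $p_j(1-2^{-2j-1})$ at level $\zeta_j$.

*Differentiated prices.* Take $z_j=\zeta_j$ for all $j\le N$. Then $X<1$, $Y\le p_1/16$ and $\sum_jp_j2^{-2j-1}\le p_1/6$. Hence

$$
U^*\ge\sum_{j=2}^Np_j\ge\ln\frac{N+1+s}{2+s}\ge\frac13\ln\log_2\kappa-\ln(25K+2). \tag{7}
$$

*At most $K$ prices.* Let $(S,z)$ attain $U_K$. Program 1 alone is profitable, so $U_K>0$ and $S\ne\emptyset$. By Lemma 3.2 all margins are positive, so $z_j>\zeta_{j+1}$ for $j\in S$. With $T=\min S$, this gives

$$
Y>p_T2^{-(T+1)^2-(T+1)^3}.
$$

Consider the class of programs at one level, with smallest index $a$ and largest index $b$. Then $z_b=z_a>\zeta_{a+1}$, and Lemma 3.2 gives

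$$
p_T\ge m_b\ge X_bY>p_T\,2^{\,b^3-b-(a+1)^3-(T+1)^2-(T+1)^3}.
$$

The exponent must be negative, which implies

$$
(b-1)^3-(a+2)^3\le(T+2)^3. \tag{8}
$$

Let $E$ be the union over all classes of the intervals $[a+2,b-1]$, omitting empty ones. Every $j\in S$ other than the indices $a,a+1,a+2,b$ of its class satisfies $[j-1,j]\subseteq E$. Thus

$$
U_K\le\sum_{j\in S}p_j\le\frac{4K}{T+s}+\int_E\frac{dt}{t+s}.
$$

Substitute $u=t^3$. By (8), the image of $E$ is a subset of $[(T+2)^3,\infty)$ of measure at most $K(T+2)^3$. The new integrand $1/(3u^{2/3}(u^{1/3}+s))$ is decreasing, so the integral is largest on the initial interval of that length. With $g=(K+1)^{1/3}>5/4$,

$$
\int_E\frac{dt}{t+s}\le\ln\frac{g(T+2)+s}{T+2+s}
=\ln g+\ln\Big(1-\frac{s(1-1/g)}{T+2+s}\Big)\le\ln g-\frac{5K}{T+2+s}.
$$

Since $T+s\ge8$, we have $\frac{5K}{T+2+s}\ge\frac{4K}{T+s}$. Therefore $U_K\le\frac13\ln(K+1)$. Combining this with (7) and $25K+2\le(K+1)^5$ gives

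$$
U^*/U_K\ge\log_{K+1}\log_2\kappa-15.\qquad ∎
$$

## Appendix B: Proof of the Lower Bound in Theorem 2

We again use Lemma 3.3, now with zero costs and room for all programs.

*Construction.* Let $a=\frac12\ln(3K)>\frac12$, and define

$$
\tau(z)=1+\frac{\ln(1/z)}{3a},\qquad R(z)=\tau(z)^{-a},\qquad R(0)=0 .
$$

This function is continuous. It is concave because $\tau\ge1$ and

$$
R''(z)=\frac{\tau^{-a-2}}{3z^2}\Big(\frac{a+1}{3a}-\tau\Big)\le0 .
$$

Let $N=\lfloor a\ln\frac{\ln\kappa}{3a}\rfloor$, and suppose first that $N\ge1$. For $1\le j\le N$, set

$$
t_j=e^{j/a},\qquad \zeta_j=e^{-3a(t_j-1)},\qquad w_j=e^j,\qquad \alpha_j=1/\zeta_j .
$$

Since $t_j-1\ge j/a$, we have $e^{-3at_N}\le w_j/\alpha_j=w_j\zeta_j\le e^{-2j}$. So the workload ratio is at most $e^{3at_N}\le\kappa$.

*Differentiated prices.* At the levels $\zeta_j$, every margin equals $1$, $X=N$ and $Y<1/2$. Thus $U^*\ge N/2$.

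*At most $K$ prices.* Let $(S,z)$ attain $U_K$, and put $\tau_j=\tau(z_j)$. Then

$$
m_j=e^j\tau_j^{-a}=(t_j/\tau_j)^a .
$$

The margins at a common level are distinct terms of a geometric progression with ratio $e$. Those not exceeding $e$ therefore sum to at most $e^2/(e-1)<5$ per level.

It remains to bound the margins in $J=\{j\in S:m_j>e\}$. If $J\ne\emptyset$, choose $i\in J$ with the smallest $\tau_i$. For $j\in J$, Lemma 3.2 gives

$$
e^{3a(t_j-\tau_j)}=X_j\le X\le v(z_i)\le1/z_i\le e^{3a\tau_i}.
$$

Hence $t_j-\tau_j\le\tau_i\le\tau_j$, so $m_j\le2^a$.

Moreover, $m_j>e$ implies $t_j>(1+1/a)\tau_j$, and so $t_j/(a+1)<t_j-\tau_j\le\tau_i$. Thus $\tau_i<t_j<(a+1)\tau_i$ for all $j\in J$, and

$$
|J|\le1+a\ln(1+a)\le1+a^2\le e^a .
$$

It follows that $m_J\le(2e)^a\le e^{2a}=3K$, and therefore $U_K\le8K$.

We have shown that $\Gamma_K^0(\kappa)\ge N/(16K)$, which also holds trivially if $N\le0$. Since $1+a\ln(3a)\le1+3a^2\le3e^a\le16K$,

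$$
\Gamma_K^0(\kappa)\ge\frac{\ln(3K)\ln\ln\kappa}{32K}-1 .
$$

Together with $\Gamma_K^0(\kappa)\ge1$, this proves the claim. ∎

## Appendix C: Proof of Proposition 6.1

Assume that $U^*>0$, and let $(S,z)$ attain it. Put $\mu(z)=-zv'(z)$, so that $R'=v-\mu$. The function $\mu$ is the inverse hazard rate at $F^{-1}(1-z)$, and is therefore nondecreasing in $z$. If $z_j<1$, the first-order condition for (2) is

$$
Y_j\big(v(z_j)-\mu(z_j)\big)=XY(\xi_j+\eta_j)>0. \tag{9}
$$

Keep the one-cell batches $B_1,\dots,B_5$ of Proposition 4.1. Divide the programs with $\ell_j\le1/4$ into three sets:

- $B_6$ contains those with $z_j=1$;
- $B_7$ contains those with $z_j<1$ and $v(z_j)<1.9\mu(z_j)$;
- $E$ contains the rest.

Each of these sets $G$ has $\xi_G\le1$ and $\eta_G\le1/4$, so

$$
5\xi_G\eta_G\le\xi_G+\eta_G. \tag{10}
$$

If $z<z'$ are levels in $B_7$, then (9) and the monotonicity of $\mu$ give

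$$
\mu(z)\ln(z'/z)\le v(z)-v(z')<1.9\mu(z)-\mu(z')\le0.9\mu(z).
$$

So $z'/z<e^{0.9}<5/2$. Pooling $B\in\{B_6,B_7\}$ as one cell therefore multiplies its load by at most $5/2$. By (10), it earns at least $m_B-XY(\xi_B+\eta_B)/2$, as a balanced batch does.

Let $\sigma=XY(\xi_E+\eta_E)$. Summing over the seven batches gives

$$
7U_1\ge P:=m_{S\setminus E}-XY+\sigma/2 .
$$

By Lemma 3.2 and (10), $m_{S\setminus E}\ge XY(1-\xi_E\eta_E)\ge XY-\sigma/5$. Hence $P\ge3\sigma/10$.

On $E$ we have $v\le\frac{19}9(v-\mu)$, so (9) gives $m_E\le\frac{19}9\sigma$. Consequently,

$$
U^*=P+m_E-\frac\sigma2\le P+\frac{29}{18}\sigma\le\frac{172}{27}P\le45U_1.\qquad ∎
$$
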